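# The Model Information and Controller Order Needed to Remove Time-Scale Separation in Feedback-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based optimization (FBO) needs only the DC gain of a stable plant but must run slowly, whereas an estimator containing the full plant model lifts the speed restriction. We determine the worst-case trade-off between these extremes, up to universal constants. We consider smooth convex costs, strongly convex in the input, and square plants with $m\ge2$ inputs. The plants may be nonlinear or infinite-dimensional, but have a nondegenerate linear steady-state map, an additive disturbance, and memory that fades at rate $\lambda$. Let $\Lambda\ge5$ be a logarithmic condition number of the problem, and let $\lambda T\ge e^{-\Lambda/4}$. Among deterministic time-varying controllers with locally Lipschitz dynamics, tracking the optimizer with lag $T$ takes $\Theta(m(1+\Lambda/\lambda T))$ states. For linear plants it takes $\Theta(m^2(1+\Lambda/\lambda T))$ continuous model parameters, even with deterministic adaptation and unlimited memory. Time-invariant designs that are smooth and exponentially stabilizing on linear-quadratic problems need $\Theta(m(1+\Lambda/\ln(1+\lambda T/\Lambda)))$ states. Operating on the plant's own time scale thus costs order $\Lambda$ states per input with a clock, and order $\Lambda^2$ with such a time-invariant design. The bounds are attained by explicit estimator-based designs that are stable for every gain.

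## I. Introduction

Power grids, buildings and other large systems must be held near an optimal operating point that moves with unmeasured disturbances. *Feedback-based optimization* (FBO) does this by closing an optimization algorithm in a loop with the plant [2], [3]. Much of its appeal is that the only model it needs is the steady-state sensitivity.

The drawback is speed. The standard guarantees require the algorithm to be slow compared with the plant, through a small gain or a long sampling period [3]–[6]. This requirement can be dropped for plants with dominance or monotonicity properties [7], [8]. It can also be dropped through designs based on a complete dynamic model [9], [10]. In particular, Yousefi and Simpson-Porco [1] showed that a full-order estimator makes the gradient controller stable for every gain on a stable LTI plant.

The authors of [1] observe that their design and classical FBO are two ends of a spectrum, along which model information is exchanged for performance. They propose reduced-order estimators as an intermediate point, and leave nonlinear plants and less model-dependent estimators open. This raises a basic question: *how much of a model does a given speed require?* The related necessity results that we know of concern copies of the disturbance dynamics [10]–[12], rather than of the plant. Zames [13] measured the information needed to describe a stable system to a given accuracy. That does not bound what a controller needs, since a controller may adapt, or may avoid exciting the dynamics it does not know.

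*Contributions:* We answer this question up to universal constants, in the worst case over plants with exponentially fading memory, a linear steady-state map and additive disturbances. Speed is measured by the *lag* $T$ with which the input follows the moving optimizer. Let $M$ and $\lambda$ be the gain and decay rate of the plant. Let $\kappa$ be the smoothness constant of the output cost divided by the strong convexity constant of the input cost. Set

$$
\Lambda=\ln(M\sqrt\kappa),\qquad N_1=\frac{\Lambda}{\lambda T},\qquad N_2=\frac{\Lambda}{\ln(1+\lambda T/\Lambda)} .
$$

Suppose that $\Lambda\ge5$ and $\lambda T\ge e^{-\Lambda/4}$, and that the DC gain is $m\times m$ with $m\ge2$ and singular values in $[\kappa^{-1/2},M/2]$. For the deterministic controllers defined in Section II, Theorems 3.2 and 4.1 show that the following amounts are necessary and sufficient.

| Resource | Lag $T$ | Lag $1/\lambda$ |
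|---|---|---|
| Continuous parameters of an LTI plant, counting the DC gain | $m^2(1+N_1)$ | $m^2\Lambda$ |
| States of a general controller | $m(1+N_1)$ | $m\Lambda$ |
| States of a time-invariant design that is smooth and exponentially stabilizing on linear-quadratic problems | $m(1+N_2)$ | $m\Lambda^2$ |

None of these quantities depends on the order of the plant. In the last two rows, the upper bounds hold for nonlinear plants and convex input constraints, while the lower bounds hold already for linear-quadratic problems known exactly to the designer. We also show that, for each square LTI plant with invertible DC gain and unconstrained positive definite quadratic costs, driving the lag to zero requires at least as many states as the plant has. Section V applies the results to two-timescale plants. There we give a counterexample to the reduced-model theorem of [1], and a design that has the property claimed in that theorem.

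Our estimators use the disturbance estimate of internal model control [14]. For linear plants the sampled version is that of dynamic matrix control [15], and the continuous version is related to the Laguerre realizations of fading-memory systems in [16]. The first two lower bounds use the Borsuk–Ulam theorem as in nonlinear approximation [17]. The third combines Cartan's averaging argument from value distribution theory [18] with Poisson integral estimates of the kind used in [19]. Periodic controllers are known to outperform time-invariant ones in other respects, such as gain margin [20].

## II. Background: Gradient Flow and Tracking Lag

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $X\lesssim Y$ if $X$ is at most a universal constant times $Y$. Consider the plant

$$
y(t)=F(u_t)+w(t),\qquad u_t(\theta):=u(t-\theta),\quad \theta\ge0, \tag{1}
$$

with input $u(t)\in\mathbb R^m$, output $y(t)\in\mathbb R^p$, and an unmeasured, locally Lipschitz disturbance $w$. Input histories $u_t$ are bounded and piecewise continuous, and $t\mapsto F(u_t)$ is assumed measurable.

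**Assumption 2.1 (Fading Memory).** There is a matrix $\Pi$ such that $F(\bar u)=\Pi\bar u$ for constant histories $\bar u$. There are $M,\lambda>0$ such that, for all histories $\phi,\phi'$,

$$
|F(\phi)-F(\phi')|\le M\sup_{\theta\ge0}e^{-\lambda\theta}|\phi(\theta)-\phi'(\theta)|. \tag{2}
$$

For an LTI system $P$ with feedthrough $D$ and impulse response $k$, put $\|P\|_\lambda=\|D\|+\int_0^\infty e^{\lambda t}\|k(t)\|\,dt$. Then (2) holds whenever $\|P\|_\lambda\le M$. The plants of [1] are therefore covered, with $w$ the response of the output to the disturbance and the initial state. Condition (2) also allows delays and contracting nonlinear dynamics.

We will use one standard estimate. If $P$ is scalar, proper and rational of degree $n$, with all poles in $\operatorname{Re}s<-\nu$, then

$$
\|P\|_\nu\le(2n+1)\sup_{\operatorname{Re}s=-\nu}|P(s)| . \tag{3}
$$

Indeed, after a shift we may take $\nu=0$. The $L_1$ norm of the impulse response is at most twice the sum of the Hankel singular values, and each of these, like $|D|$, is at most the $H_\infty$ norm [21].

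The desired input is

$$
u^\star(w):=\operatorname*{argmin}_{\bar u\in\mathcal U}\ f(\bar u)+g(\Pi\bar u+w).
$$

**Assumption 2.2 (Costs).** The set $\mathcal U$ is nonempty, closed and convex. The functions $f$ and $g$ are convex, with $\ell_f$- and $\ell_g$-Lipschitz gradients, and $f$ is $\mu_f$-strongly convex.

Put $\kappa=\ell_g/\mu_f$ and $L=\sqrt\kappa/2$, and define $\Lambda,N_1,N_2$ as in Section I. Given an estimate $\hat w$ of $w$, we use the projected gradient flow of [1],

$$
\tau\dot v=P_{\mathcal U}\Big(v-\eta\big(\nabla f(v)+\Pi^{\mathsf T}\nabla g(\Pi v+\hat w)\big)\Big)-v, \tag{4}
$$

with $\tau>0$ and $0<\eta\le1/(\ell_f+\ell_g\|\Pi\|^2)$. Let $\beta=\eta\mu_f/\tau$. The next result is proved in the Appendix.

**Proposition 2.1 (Sensitivity of the Optimizer).** Under Assumption 2.2, the map $u^\star$ is $L$-Lipschitz. For every constant $\bar w$, with $c=u^\star(\bar w)$, solutions of (4) satisfy

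$$
|v(t)-c|^2\le e^{-\beta t}|v(0)-c|^2+\kappa\int_0^t\beta e^{-\beta\theta}|\hat w(t-\theta)-\bar w|^2\,d\theta. \tag{5}
$$

A *causal controller* is any deterministic rule that computes $u(t)$ from $y$ on $[0,t)$. It has *order $r$* if it takes the form

$$
\dot\xi=\mathcal A(t,\xi,y),\qquad u=\mathcal C(t,\xi),\qquad \xi\in\mathbb R^r,
$$

possibly with resets $\xi^+=\mathcal R(t,\xi,y)$ at prescribed times, finitely many in each bounded interval. States are left-continuous. The three maps are piecewise continuous in $t$ and locally Lipschitz in $(\xi,y)$, uniformly on bounded time intervals. Some such continuity is needed for a state count to be meaningful, since otherwise one real number could store everything.

A controller of order $r$ is *regular* if it has no resets, $\mathcal A$ and $\mathcal C$ are $C^1$ and independent of $t$, and the closed loop with $w=0$ has a locally exponentially stable equilibrium.

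**Definition 2.1 (Lag).** A controller has *lag $T$* if, for every initial condition and every $w$, the closed loop has a unique global solution and

$$
\limsup_{t\to\infty}|u(t)-u^\star(w(t))|\le L\,T\,\operatorname*{ess\,lim\,sup}_{t\to\infty}|\dot w(t)| .
$$

This is the bound obtained by applying the exact optimizer $T$ seconds late. A lag of order $1/\lambda$ means that the controller works on the time scale of the plant.

Finally, fix $\Pi$, $M$, $\lambda$ and the optimization problem. A *design with $n_{\rm par}$ parameters* assigns a causal controller to each finite-dimensional LTI plant satisfying Assumption 2.1, and depends on the plant only through $n_{\rm par}$ real functionals. These must be continuous along finite-dimensional affine families of plants. Moments and samples of step or frequency responses are examples.

## III. Estimator-Based FBO with Finite Memory

The estimator of [1] simulates the plant. We instead restrict the input so that its recent history can be recovered from a few states, and evaluate $F$ on the recovered history $\hat u$. No plant state is estimated, so the order of the plant plays no role.

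Throughout this section, $\Lambda\ge5$, $\lambda T\ge e^{-\Lambda/4}$ and $h:=T/5$. By increasing $M$ if necessary, we also assume that $\Lambda\ge\Lambda_0$, a sufficiently large universal constant. This changes $N_1$ and $N_2$ by bounded factors.

### A. Estimator Design Based on Sampled Inputs

Let $N=\lceil3\Lambda/(\lambda h)\rceil$. The states $\xi_1,\dots,\xi_N\in\mathbb R^m$ and $\hat w\in\mathbb R^p$ change only at the times $t_k=kh$, according to

$$
\hat w^+=y-F(\hat u),\qquad(\xi_1,\dots,\xi_N)^+=(v,\xi_1,\dots,\xi_{N-1}),\qquad u=\xi_1 . \tag{6}
$$

Here $\hat u(\theta)=\xi_i$ for $(i-1)h\le\theta<ih$, and $\hat u(\theta)=\xi_N$ for $\theta\ge Nh$. For a finite-dimensional LTI plant with step response $S$,

$$
F(\hat u)=\Pi\xi_N+\sum_{i=1}^{N-1}S(ih)(\xi_i-\xi_{i+1}). \tag{7}
$$

### B. Estimator Design Based on a Filter Chain

The second design is time-invariant. Let $a=4\Lambda/h$, and choose integers $l\le n$ by

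$$
\begin{aligned}
&l=n=1+\lceil3\Lambda/\ln(1+\lambda/a)\rceil &&\text{if } a\le\lambda/2,\\
&l=1+\lceil3\Lambda\rceil,\quad n=l+\lceil12\Lambda a/\lambda\rceil &&\text{if } a>\lambda/2 .
\end{aligned}
$$

In both cases $(l+1)/a\le h$ and $n\le12\Lambda(1+a/\lambda)$. The estimator is

$$
\dot\xi_0=a(v-\xi_0),\qquad\dot\xi_i=a(\xi_{i-1}-\xi_i)\ \ (1\le i\le n),\qquad u=\xi_l,\qquad\hat w=y-F(\hat u). \tag{8}
$$

To define $\hat u$, write $\partial=d/dt$. Since $\xi_{n-i}=(1+\partial/a)^i\xi_n$, the current state determines the derivatives of $\xi_n$ of orders $0,\dots,n$. Let $\hat\xi$ be the solution of $\partial(\partial/a-1)^n\hat\xi=0$ that has these derivatives at the origin, and set

$$
\hat u(\theta)=\big((1+\partial/a)^{n-l}\hat\xi\big)(-\theta).
$$

Thus $\hat u$ is a constant plus a polynomial times $e^{-a\theta}$. It depends linearly on the state, and it equals $c$ when all $\xi_i=c$. The stages up to $\xi_l$ smooth the input, and the remaining stages record it.

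### C. Stability Analysis

Let $\nu_0=10^{-3}\min\{\lambda,1/h\}$. For $0<\nu\le\nu_0$ define

$$
[z]_t=\sup_{0<t'\le t}e^{-\nu(t-t')}|z(t')| .
$$

Let $R_0(c)$ be the largest distance from $c\in\mathbb R^m$ of $v(0)$, the $\xi_i(0)$, and the initial input history. In this section $C$ denotes constants independent of $t$, $c$, the signals and the initial data. The following bound is proved in the Appendix.

**Proposition 3.1 (Estimation Error).** Under Assumption 2.1, for either estimator and any continuous $v$, we have $\hat w(t)=w(t')+\tilde w(t)$ for $t>0$, where $t'\in[\max\{0,t-h\},t]$ and, for every $c\in\mathbb R^m$,

$$
[\tilde w]_t\le\kappa^{-1/2}e^{-\Lambda}\,[v-c]_t+Ce^{-\nu t}R_0(c). \tag{9}
$$

The bound (9) does not involve $\dot v$. This is what makes the first main result hold for every gain.

**Theorem 3.2 (Unconditional Stability and Tracking).** Let Assumptions 2.1 and 2.2 hold, with $\Lambda\ge5$ and $\lambda T\ge e^{-\Lambda/4}$. Combine (4) with either (6) or (8). Then, for all $\tau>0$ and with $\nu=\min\{\beta/4,\nu_0\}$:

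(i) For every $\bar w$, with $c=u^\star(\bar w)$, each of $|u(t)-c|$, $|v(t)-c|$ and $|\xi_i(t)-c|$ is at most $C\big(e^{-\nu t}R_0(c)+[w-\bar w]_t\big)$. In particular, for constant $w$ the optimal equilibrium is globally exponentially stable.

(ii) The controller has lag $4T/5+5/\beta$, and hence lag $T$ if $\tau\le\eta\mu_fT/25$.

(iii) The sampled design has order $\lesssim m(1+N_1)+p$. For finite-dimensional LTI plants it uses $\lesssim mpN_1$ parameters besides $\Pi$. The time-invariant design has order $\lesssim m(1+N_2)$.

The input stays in $\mathcal U$ if $v$ and the $\xi_i$ start there, since all updates form convex combinations. On a *linear-quadratic problem* (a finite-dimensional LTI plant, quadratic costs and a subspace $\mathcal U$), the controller (4), (8) is affine, and hence regular.

*Proof of Theorem 3.2:* Since $\nu\le\beta/4$, inequality (5) gives

$$
[v-c]_t\le e^{-\nu t}R_0(c)+\sqrt{2\kappa}\,[\hat w-\bar w]_t .
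$$

Also $[\hat w-\bar w]_t\le e^{\nu h}[w-\bar w]_t+[\tilde w]_t$. Insert (9), and note that $\sqrt2e^{-\Lambda}<0.01$ and $e^{\nu h}<1.01$. This yields

$$
[v-c]_t\le Ce^{-\nu t}R_0(c)+2\sqrt\kappa\,[w-\bar w]_t . \tag{10}
$$

The $\xi_i$ are delayed samples of $v$, or filtered copies of $v$ with poles at $-a<-\nu$. This proves (i).

For (ii), we may restart at a late multiple of $h$, so it suffices to treat $\sigma$-Lipschitz $w$. At each time $t$, apply (9) and (10) with $\bar w=w(t)$. Then $[w-\bar w]_t\le\sigma/(e\nu)$, and $R_0(c)$ grows at most linearly in $t$. Hence

$$
\limsup_{t\to\infty}|\tilde w(t)|\le e^{-\Lambda}\sigma/\nu\le\sigma(1/\beta+h/2),
$$

where we used $1/(\nu_0h)\le5000e^{\Lambda/4}\le e^\Lambda/2$.

Next, $|\hat w(t-\theta)-w(t)|\le|\tilde w(t-\theta)|+\sigma(h+\theta)$. Minkowski's inequality in (5) therefore gives

$$
\limsup_{t\to\infty}|v(t)-u^\star(w(t))|\le\sqrt\kappa\,\sigma\Big(\frac{3h}2+\frac{1+\sqrt2}{\beta}\Big)\le L\sigma\Big(3h+\frac5\beta\Big).
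$$

Up to a vanishing transient, $u$ is an average of past values of $v$ with mean delay at most $h$. This adds at most $L\sigma h$ to the error, which proves (ii).

The two orders are $(N+1)m+p$ and $(n+2)m$, and (7) uses $(N-1)mp$ numbers. Since $a/\lambda\le1/\ln(1+\lambda/a)$, both choices of $n$ satisfy $n\lesssim1+\Lambda/\ln(1+\lambda/a)$. Finally $\lambda/a=\lambda T/(20\Lambda)$, so concavity of the logarithm gives $n\lesssim1+N_2$. This proves (iii). $\square$

## IV. Model Information vs. Performance: Matching Lower Bounds

The second main result shows that these designs cannot be improved in the worst case by more than a constant factor when $p=m$.

**Theorem 4.1 (Necessary Model Information and Order).** Let $p\ge m\ge2$, $\Lambda\ge5$ and $\lambda T\ge e^{-\Lambda/4}$. Let $\Pi$ be any matrix whose singular values lie in $[\kappa^{-1/2},M/2]$. There are quadratic costs with constants $\mu_f,\ell_g$ and a subspace $\mathcal U$ for which the following hold.

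(i) A design with $n_{\rm par}$ parameters that always achieves lag $T$ satisfies $m^2+n_{\rm par}\gtrsim m^2(1+N_1)$.

(ii) There is a finite-dimensional LTI plant satisfying Assumption 2.1 on which every controller of order $r$ with lag $T$ has $r\gtrsim m(1+N_1)$.

(iii) There is such a plant on which every regular controller of order $r$ with lag $T$ has $r\gtrsim m(1+N_2)$.

In (ii) and (iii) the controller may depend arbitrarily on the plant and the costs. By (iii), regular controllers with a bounded number of states per input have a worst-case lag that grows at least like a power of $M\sqrt\kappa$. Polynomial time-scale separation is therefore not peculiar to the gradient controller. With a clock, a bounded number of states per input already gives a lag of order $\Lambda/\lambda$.

### A. Reduction to a Tracking Problem

Let $q=\lfloor m/2\rfloor$, and let $\Pi v_i=\sigma_iy_i$ be a singular value decomposition. Let $V=[v_1,\dots,v_q]$. Let $W$ have columns $\gamma_iy_i+(1-\gamma_i^2)^{1/2}y_{q+i}$ for $i\le q$, where $\gamma_i=1/(\sigma_i\sqrt\kappa)\le1$. Both matrices have orthonormal columns, and $W^{\mathsf T}\Pi V=\kappa^{-1/2}I$. Take

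$$
f(u)=\tfrac{\mu_f}{2}|u|^2,\qquad g(y)=\tfrac{\ell_g}{2}|W^{\mathsf T}y|^2,\qquad\mathcal U=\operatorname{range}V .
$$

A direct calculation gives $u^\star(Wd)=-LVd$. Put $x=-V^{\mathsf T}u/L$, and consider disturbances $w=Wd$ and plants

$$
y=\Pi u+Wz,\qquad z=Gx+d, \tag{11}
$$

where $G$ is LTI with zero DC gain. Such a plant satisfies Assumption 2.1 if $G$ satisfies (2) with constant $LM/2=e^\Lambda/4$. We then call $G$ *admissible*.

A controller for (11) is also a controller of the same order with input $z$ and output $x$. If it has lag $T$, then

$$
\limsup|x-d|\le T\,\operatorname*{ess\,lim\,sup}|\dot d| . \tag{12}
$$

We need two technical results, both proved in the Appendix.

**Proposition 4.2 (From Asymptotic to Uniform Tracking).** Suppose a controller has lag $T$. Fix an initial condition and $\sigma>0$, and consider $\sigma$-Lipschitz disturbances with values in a fixed subspace. There is such a disturbance on an interval $[0,t_0]$, vanishing at $t_0$, all of whose continuations in this class satisfy $|u(t)-u^\star(w(t))|\le2LT\sigma$ for every $t\ge t_0$.

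For $h>0$ and $i\ge0$, let $\phi_i$ be the symmetric tent function of height $1$ on $[2ih,2(i+1)h]$. Then $\int\phi_i=h$ and $\int\phi_i^2=2h/3$.

**Proposition 4.3 (Rational Approximation of Tents).** There are impulse responses $\chi_i$ of stable finite-dimensional systems, with $\int\chi_i=1$, for which both $\int e^{\lambda t}|\chi_i-\phi_i/h|\,dt$ and the total variation on $\mathbb R$ of $\chi_i-\phi_i/h$ are arbitrarily small.

Below, $o(1)$ denotes terms that vanish with these approximation errors. They are bounded independently of the controller, so the $\chi_i$ can be fixed first. Convolution with $\chi_i$ turns a signal bounded by $1$ into a $(2/h+o(1))$-Lipschitz signal.

We use the Borsuk–Ulam theorem in the following form. A continuous map from the unit sphere of a normed space into a space of smaller dimension takes equal values at some pair $\pm\alpha$.

### B. Arbitrary Controllers

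In this subsection put $h=30T$ and $N=\lfloor\Lambda/(4\lambda h)\rfloor-1$, so that $N\ge N_1/120-2$. For $0\le i\le N$ we have $\|\chi_i\|_\lambda\le e^{\Lambda/2}+o(1)$, while $e^\Lambda/4>3e^{\Lambda/2}$.

*Proof of Theorem 4.1(i):* It suffices to show that $n_{\rm par}\ge Nq^2$ when $N\ge1$. Consider tuples $\alpha=(\alpha_0,\dots,\alpha_N)$ of $q\times q$ matrices with $\sum_i\alpha_i=0$. They form a space of dimension $Nq^2$, which we norm by $\max_{|b_i|\le1}|\sum_i\alpha_ib_i|$. For $\alpha$ of norm one, let $G_\alpha$ be convolution with $\sum_i\alpha_i\chi_i$. It has zero DC gain and satisfies (2) with constant $\max_i\|\chi_i\|_\lambda$, so it is admissible.

If $n_{\rm par}<Nq^2$, some pair $G_\alpha,G_{-\alpha}$ has the same parameters and receives the same controller. Choose vectors $b_i$ that attain the norm of $\alpha$. Let $d$ have period $2(N+1)h$, with $d(-\theta)=h\sum_ib_i\phi_i(\theta)$ over one period. This signal is $1$-Lipschitz and bounded by $h$. Let $x$ be the closed-loop response to $d$ with plant $G_\alpha$, so that $\limsup|x-d|\le T$.

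Set $d'=d+2G_\alpha x$. Then $G_{-\alpha}x+d'=G_\alpha x+d$, so $x$ is also the response to $d'$ with plant $G_{-\alpha}$. The signal $d'$ is locally Lipschitz, and

$$
\operatorname*{ess\,lim\,sup}|\dot d'|\le1+\frac4h(h+T)+o(1)\le6 .
$$

By (12), $\limsup|x-d'|\le6T$, and hence $\limsup|2G_\alpha x|\le7T$. On the other hand, along the multiples of the period,

$$
\liminf|G_\alpha x|\ge\tfrac23h-T-o(1)=19T-o(1).
$$

This is a contradiction. $\square$

*Proof of Theorem 4.1(ii):* Take $Gx=\chi_N*x-x$ if $N\ge2$, and $G=0$ otherwise. This is admissible. Apply Proposition 4.2 with $\sigma=3$, and move the time origin to $t_0$. Every $3$-Lipschitz continuation of $d$ then satisfies

$$
|x(t)-d(t)|\le6T,\qquad t\ge0. \tag{13}
$$

First, $r\ge q$. Otherwise two continuations $d=\pm h\alpha\phi_0$ with $|\alpha|=1$ produce the same $\xi(h)$, and hence the same $x(h)$. Then (13) gives $2h\le12T$, which is false.

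Now let $N\ge2$ and suppose that $r+q<Nq$. Put $t_1=2Nh$. For $\alpha=(\alpha_0,\dots,\alpha_{N-1})$ with $\alpha_i\in\mathbb R^q$ and $\max_i|\alpha_i|=1$, apply $d^\alpha=h\sum_i\alpha_i\phi_i$ on $[0,t_1]$. The map

$$
\alpha\mapsto\big(\xi(t_1),\,(\chi_N*x)(t_1)\big)\in\mathbb R^{r+q}
$$

is continuous, so it takes equal values at some pair $\pm\alpha$. Let $x^\pm$ be the two responses. Let $\delta=x^+-x^-$ on $[0,t_1]$ and $\delta=0$ elsewhere, and put $\rho=\chi_N*\delta$.

By (13), $|\delta-2d^\alpha|\le12T$ on $[0,t_1]$, so $|\delta|\le2.4h$. Hence $\rho$ is $6$-Lipschitz. Also $\rho(t_1)=0$. If $|\alpha_i|=1$ and $t_2=t_1+2(i+1)h$, then

$$
|\rho(t_2)|\ge\tfrac43h-12T-o(1)=28T-o(1).
$$

Continue the two disturbances by $d^\pm(t)=\mp\rho(t)/2$ for $t\ge t_1$. Both are $3$-Lipschitz, and their difference exactly cancels the effect of the different pasts on $z$. The controller states agree at $t_1$, so by uniqueness $x^+=x^-$ from then on. Now (13) gives $|\rho(t_2)|\le12T$, a contradiction.

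We conclude that $r\ge q\max\{1,N-1\}\gtrsim m(1+N_1)$. $\square$

### C. Time-Invariant Controllers

*Proof of Theorem 4.1(iii):* Let

$$
a=\frac{\Lambda}{200T},\qquad n=\Big\lfloor\frac{\Lambda}{8\ln(1+\lambda/a)}\Big\rfloor-1 .
$$

Then $N_2\le1600(n+2)$, and also $N_2\le\Lambda(1+N_1)$. If $n<1$, or if $\Lambda$ is below a universal constant, the claim therefore follows from (ii). So assume that $n\ge1$ and that $\Lambda$ is large. We show that $r\ge qn/2$ when $G$ acts on every channel by the scalar transfer function

$$
G(s)=e^{\Lambda/2}\,\frac{s}{s+a+2\lambda}\Big(\frac{a-s}{s+a+2\lambda}\Big)^n .
$$

We have $|G|\le e^{\Lambda/2}$ on $\operatorname{Re}s=-\lambda$, and $n\le\Lambda(1+a/\lambda)\lesssim\Lambda^2e^{\Lambda/4}$. By (3), $G$ is admissible for large $\Lambda$.

*Step 1: Linearization.* At the exponentially stable equilibrium we have $x=0$ by (12), and the closed-loop Jacobian is Hurwitz [22]. Let $K(s)=C_K(sI-A_K)^{-1}B_K$ be the linearized controller from $z$ to $x$, with $A_K\in\mathbb R^{r\times r}$. The linearized map from $d$ to $x$ is $Q=(I-GK)^{-1}K$, which is stable.

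Apply (12) to sinusoids $d$ whose amplitude tends to zero. Since $\max_t|\operatorname{Re}(be^{\mathrm j\omega t})|$ lies between $|b|/\sqrt2$ and $|b|$ for $\omega\ne0$, we obtain $\|Q(\mathrm j\omega)-I\|\le2T|\omega|$. The maximum principle for $(Q-I)/s$ then gives

$$
\|Q(s)-I\|\le2T|s|,\qquad\operatorname{Re}s\ge0. \tag{14}
$$

Put $H(s)=\ln(3|1+Ts|)$. By (14), the eigenvalues $\mu_1,\dots,\mu_q$ of $Q(s)$ satisfy $\ln(1+|\mu_i|)\le H(s)$.

*Step 2: Counting zeros.* For $\alpha\in\mathbb C$, let $\Delta_\alpha=\det(I+(G-\alpha)Q)$. The identity $I+(G-\alpha)Q=(I-GK)^{-1}(I-\alpha K)$ gives

$$
\Delta_\alpha(s)\,\det\big(sI-A_K-G(s)B_KC_K\big)=\det\big(sI-A_K-\alpha B_KC_K\big).
$$

Both factors on the left are analytic in the right half-plane, and the right side is a monic polynomial of degree $r$. So $\Delta_\alpha$ has at most $r$ zeros there.

Map the half-plane to the unit disc by $\zeta=(a-s)/(a+s)$, and let $\langle\cdot\rangle_\varrho$ denote the mean over $|\zeta|=\varrho$. By Jensen's formula,

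$$
\langle\ln|\Delta_\alpha|\rangle_1-\langle\ln|\Delta_\alpha|\rangle_\varrho\le r\ln(1/\varrho).
$$

Now average over $|\alpha|=1$. The mean of $\ln|b-\alpha\mu|$ is $\ln\max\{|b|,|\mu|\}$, so

$$
\langle U\rangle_1-\langle U\rangle_\varrho\le r\ln(1/\varrho),\qquad U:=\sum_{i=1}^q\ln\max\{|1+G\mu_i|,|\mu_i|\}. \tag{15}
$$

The order of integration may be exchanged because the integrands are bounded above.

*Step 3: Estimating the two means.* Take $\varrho=e^{-\Lambda/(2n)}$. Since $|G|\le e^{\Lambda/2}|\zeta|^n$, we have $|G|\le1$ on $|\zeta|=\varrho$, and so $U\le qH$ there. On the unit circle we use

$$
|G||\mu|^2\le|\mu||1+G\mu|+|\mu|\le(1+|\mu|)\max\{|1+G\mu|,|\mu|\},
$$

which gives $U\ge q\ln|G|+2\ln|\det Q|-qH$. The function $1+Ts$ has no zeros or poles in the open disc, so $\langle H\rangle_1=\langle H\rangle_\varrho$. With $Y:=qH-\ln|\det Q|\ge0$, inequality (15) yields

$$
\frac{r\Lambda}{2n}\ge q\langle\ln|G|\rangle_1-2\langle Y\rangle_1 . \tag{16}
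$$

The mean $\langle\cdot\rangle_1$ is integration along the imaginary axis against the Poisson kernel $p_a(\omega)=a/(\pi(a^2+\omega^2))$. On that axis $|a-s|=|a+s|$, so

$$
\langle\ln|G|\rangle_1=\frac\Lambda2-\ln2-(n+1)\ln(1+\lambda/a)\ge\frac{3\Lambda}8-\ln2 .
$$

Let $a_0=1/(4T)\le a$. By (14), $|\det Q(a_0)|\ge2^{-q}$. Since $\ln|\det Q|$ is subharmonic and bounded above,

$$
\int Yp_{a_0}\,d\omega\le qH(a_0)-\ln|\det Q(a_0)|\le q\ln7.5 .
$$

We have $Y\ge0$ and $p_a\le(a/a_0)p_{a_0}$. Therefore $2\langle Y\rangle_1\le17qTa=0.085\,q\Lambda$. For large $\Lambda$ the right side of (16) is thus at least $q\Lambda/4$, and $r\ge qn/2\gtrsim m(1+N_2)$. $\square$

### D. Vanishing Lag for a Fixed Plant

Theorem 4.1 is a worst-case statement. The same method gives a result for each individual plant: the dimension of a full-order estimator is unavoidable if the lag is to be made arbitrarily small.

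**Theorem 4.4 (Necessity of Full Order).** Let the plant be stable and LTI, with a minimal realization $(A,B,C,D)$ of order $n\ge1$. Let $p=m$, let $\Pi$ be invertible, let $\mathcal U=\mathbb R^m$, and let $f$ and $g$ be positive definite quadratic forms. Then there is $T_0>0$ such that no controller of order less than $n$ has lag $T_0$.

*Proof of Theorem 4.4:* Here $u^\star(w)=Jw$ with $J$ invertible. For $C^1$ signals $w$ on $[0,1]$ with $w(0)=0$, put $X(w)=\int_0^1e^{A(1-t)}BJw(t)\,dt$. By controllability, there is an $(n+p)$-dimensional space of such signals on which $w\mapsto(X(w),w(1))$ is bijective. Norm this space by $|X(w)|+|w(1)|$. Let $\sigma$ be a common Lipschitz constant for its unit sphere and for the signals $Ce^{At}b$, $t\ge0$, with $|b|\le3$.

Suppose a controller of order $r<n$ has lag $T$. Apply Proposition 4.2 and move the time origin to $t_0$. Some pair $\pm w$ on the unit sphere produces the same $(\xi(1),y(1))$. The difference $\delta$ of the two plant states at time $1$ then satisfies

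$$
\delta=2X(w)+O(T),\qquad C\delta+2w(1)=0,
$$

with a constant that is independent of the controller. For small $T$, this gives $1/(1+\|C\|)\le|\delta|\le3$.

Continue the disturbances by $w^\pm(1+t)=\mp\frac12Ce^{At}\delta$. They remain continuous and $\sigma$-Lipschitz. The two runs now have identical outputs and inputs, so $\sup_{t\ge0}|JCe^{At}\delta|\le4LT\sigma$. By observability, the left side is bounded below by a positive constant independent of the controller. Hence $T$ is bounded away from zero. $\square$

## V. Application to Two-Timescale Systems

Consider, as in [1], the plant

$$
\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+B_1u+E_1d,\\
\varepsilon\dot x_2&=A_{21}x_1+A_{22}x_2+B_2u+E_2d,\qquad y=C_1x_1+C_2x_2,
\end{aligned} \tag{17}
$$

with $A_{22}$ and $A_0=A_{11}-A_{12}A_{22}^{-1}A_{21}$ Hurwitz. The reduced model is obtained by setting $\varepsilon=0$.

Theorem 4.1 of [1] asserts that, for small $\varepsilon$, the estimator built there from the reduced model gives stability for all $\tau>0$. This does not hold as stated. The change of variables in [1, Eq. (23)] omits a term proportional to $\dot u$, which matters when $\tau$ is of order $\varepsilon$.

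For a counterexample, take

$$
\dot x_1=-x_1+d,\qquad y=x_1+(1+\varepsilon s)^{-2}u,
$$

with $\mathcal U=\mathbb R$, $f(u)=u^2/2$ and $g(y)=27y^2/2$. The hypotheses of that theorem hold. Its estimator feeds the signal $y+R(s)(y-u)$ to the gradient, where $R$ is strictly proper and independent of $\varepsilon$. With $\tau=\eta\varepsilon$ and $z=\varepsilon s$, the characteristic equation is

$$
z+1+27(1+z)^{-2}+27R(z/\varepsilon)\big((1+z)^{-2}-1\big)=0 .
$$

As $\varepsilon\to0$, the last term vanishes locally uniformly in $\operatorname{Re}z>0$. The limiting equation $(1+z)^3=-27$ has roots with real part $1/2$. By Hurwitz's theorem, the loop is unstable for every sufficiently small $\varepsilon$.

The sampled estimator does have the intended property.

**Corollary 5.1 (Unconditional Stability from a Reduced Model).** Consider (17) under Assumption 2.2, and fix $T>0$. There are $M,\lambda,\varepsilon^*>0$ such that the design (4), (6), (7), with $S$ replaced by the step response of the reduced model, satisfies Theorem 3.2(i)–(ii) for all $\varepsilon\in(0,\varepsilon^*)$ and all $\tau>0$.

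*Proof of Corollary 5.1:* By the standard block diagonalization [23, Ch. 2], the impulse response of (17) is $C_se^{A_st}B_s+\varepsilon^{-1}C_fe^{A_ft/\varepsilon}B_f$. As $\varepsilon\to0$, the slow triple tends to that of the reduced model, and the fast triple tends to $(A_{22},B_2,C_2)$. Hence Assumption 2.1 holds with $M,\lambda$ independent of small $\varepsilon$, and the step responses satisfy $S_\varepsilon(t)\to S_0(t)$ for each $t>0$. The DC gain does not depend on $\varepsilon$. Enlarge $M$ so that $\Lambda\ge\Lambda_0$ and $\lambda T\ge e^{-\Lambda/4}$.

Using $S_0$ adds $\sum_{i<N}(S_\varepsilon(ih)-S_0(ih))(\xi_i-\xi_{i+1})$ to $\tilde w$. This increases the coefficient of $[v-c]_t$ in (9) by an amount that tends to zero with $\varepsilon$, uniformly in $\nu\le\nu_0$. The Appendix proves (9) for the sampled estimator with a strictly smaller coefficient, independent of $\nu$. So (9) persists for small $\varepsilon$, and the proof of Theorem 3.2 applies unchanged. $\square$

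## VI. Conclusion

For square fading-memory plants with a nondegenerate linear steady-state map and additive disturbances, we have determined up to constants how much model information and memory a given tracking speed requires in the worst case. Reaching the plant's own time scale takes a number of states per input that is logarithmic in the condition number, whatever the order of the plant. Regular time-invariant controllers need the square of this logarithm.

The constants are large and have not been optimized, and the matching bounds assume $\Lambda\ge5$ and $\lambda T\ge e^{-\Lambda/4}$. For nonlinear plants we count only the states, and not the cost of describing $F$. Open directions include sharp constants, randomized controllers, measurement noise, and disturbances that alter the steady-state sensitivity.

## Appendix: Proofs

*Proof of Proposition 2.1:* Put $\delta_v=v-c$ and $\delta_w=\hat w-\bar w$. Let

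$$
b_f=\nabla f(v)-\nabla f(c),\qquad b_g=\nabla g(\Pi v+\hat w)-\nabla g(\Pi c+\bar w),
$$

and set $b=b_f+\Pi^{\mathsf T}b_g$ and $Z=b_f^{\mathsf T}\delta_v+|b_g|^2/\ell_g$. Co-coercivity of the two gradients and the Cauchy–Schwarz inequality give

$$
b^{\mathsf T}\delta_v\ge Z-b_g^{\mathsf T}\delta_w,\qquad|b|^2\le(\ell_f+\ell_g\|\Pi\|^2)Z .
$$

If $v=u^\star(\hat w)$, the optimality conditions give $b^{\mathsf T}\delta_v\le0$. Then

$$
\mu_f|\delta_v|^2\le b_g^{\mathsf T}\delta_w-|b_g|^2/\ell_g\le\ell_g|\delta_w|^2/4,
$$

so $u^\star$ is $L$-Lipschitz.

For general $v$, let $v^+$ be the projected point in (4). The point $c$ is fixed by the same map with $\bar w$ in place of $\hat w$, and the projection is nonexpansive. Hence

$$
|v^+-c|^2\le|\delta_v-\eta b|^2\le|\delta_v|^2-\eta Z+2\eta b_g^{\mathsf T}\delta_w\le(1-\eta\mu_f)|\delta_v|^2+\eta\ell_g|\delta_w|^2 .
$$

Since $\tau\frac{d}{dt}|\delta_v|^2\le|v^+-c|^2-|\delta_v|^2$, we obtain $\frac d{dt}|\delta_v|^2\le-\beta|\delta_v|^2+\beta\kappa|\delta_w|^2$. Integration gives (5). $\square$

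*Proof of Proposition 3.1:* The function $e^{\nu t}[v-c]_t$ is nondecreasing, so it suffices to bound $|\tilde w(t)|$ by the right side of (9).

*Sampled estimator.* For $t\in(t_k,t_{k+1}]$, take $t'=t_k$ and $\tilde w(t)=F(u_{t_k})-F(\hat u)$, with $\hat u$ formed at $t_k$. The two histories agree for $\theta<\min\{k,N\}h$. If $k<N$, their remaining values are initial data. Then $|\tilde w(t)|\le2MR_0(c)$ and $t\le Nh$, which is covered by the last term of (9).

Let $k\ge N$ and $\theta\ge Nh$. Each of $u_{t_k}(\theta)$ and $\hat u(\theta)$ is either a sample of $v$ taken no earlier than $t-\theta-2h$, or an initial value. The latter occurs only for $\theta\ge t_k$. By (2),

$$
|\tilde w(t)|\le2Me^{2\nu h}e^{-(\lambda-\nu)Nh}[v-c]_t+Ce^{-\nu t}R_0(c).
$$

Since $M=\kappa^{-1/2}e^\Lambda$ and $\lambda Nh\ge3\Lambda$, the coefficient is at most $3\kappa^{-1/2}e^{-1.9\Lambda}<\kappa^{-1/2}e^{-\Lambda}$.

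*Filter chain.* Take $t'=t$ and $\tilde w(t)=F(u_t)-F(\hat u)$. Extend $\xi_n$ to negative times by the function $\hat\xi$ formed at time $0$, and extend $u=(1+\partial/a)^{n-l}\xi_n$ accordingly. By (2), using this extension in place of the true initial history changes $F(u_t)$ by at most $Ce^{-\lambda t}R_0(c)$.

Let $b=\partial(\partial/a-1)^n\xi_n$, which vanishes for negative times. For positive times, up to a transient, $b$ is the output of

$$
\frac{as}{s+a}\Big(\frac{s-a}{s+a}\Big)^n
$$

driven by $v-c$. On $\operatorname{Re}s=-\nu$, this transfer function has modulus at most $ae^{3n\nu/a}\le ae^{\Lambda/8}$, because $n\le12\Lambda(1+a/\lambda)$ and $\nu\le10^{-3}\min\{\lambda,a\}$. By (3),

$$
[b]_t\le(2n+3)\,a\,e^{\Lambda/8}[v-c]_t+Ce^{-\nu t}R_0(c). \tag{18}
$$

Now form $\hat\xi$ at time $t$. The function $\theta\mapsto\xi_n(t-\theta)-\hat\xi(-\theta)$ solves a linear equation of order $n+1$ with zero initial data and forcing $b(t-\theta)$. Therefore

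$$
u_t(\theta)-\hat u(\theta)=\int_0^\theta\psi(\theta-\theta')\,b(t-\theta')\,d\theta',
$$

where $\psi$ is the impulse response of

$$
\Psi(s)=\frac{(-1)^{n+1}}{s}\Big(\frac a{s+a}\Big)^l\Big(\frac{a-s}{a+s}\Big)^{n-l}.
$$

On $\operatorname{Re}s=\lambda$ we have $|s+a|\ge\max\{|s|,a+\lambda\}$ and $|a-s|^2=|a+s|^2-4a\lambda$. Hence

$$
|\Psi(s)|\le\frac a{|s|^2}\Big(\frac a{|s+a|}\Big)^{l-1}\exp\Big(-\frac{2(n-l)a\lambda}{|s+a|^2}\Big)\le\frac a{|s|^2}\,e^{-3\Lambda}.
$$

For the last inequality, the middle factor is at most $e^{-3\Lambda}$ if $a\le\lambda/2$ or if $|s+a|\ge ea$. Otherwise the exponential factor is at most $\exp(-24\Lambda/e^2)\le e^{-3\Lambda}$.

Laplace inversion along this line gives $|\psi(\theta)|\le\frac a{2\lambda}e^{-3\Lambda}e^{\lambda\theta}$. Consequently

$$
\sup_{\theta\ge0}e^{-\lambda\theta}|u_t(\theta)-\hat u(\theta)|\le a\lambda^{-2}e^{-3\Lambda}[b]_t .
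$$

Combining this with (2) and (18), the coefficient of $[v-c]_t$ is at most

$$
\kappa^{-1/2}(2n+3)(a/\lambda)^2e^{-15\Lambda/8}.
$$

Since $a/\lambda\le20\Lambda e^{\Lambda/4}$ and $n\lesssim\Lambda^2e^{\Lambda/4}$, this is $\lesssim\kappa^{-1/2}\Lambda^4e^{-9\Lambda/8}$. It is therefore at most $\kappa^{-1/2}e^{-\Lambda}$ once $\Lambda_0$ is large enough. $\square$

*Proof of Proposition 4.2:* Suppose the claim fails. Then every disturbance segment in the class that ends at zero has a continuation whose tracking error exceeds $2LT\sigma$ at some time. Follow that continuation up to this time, return linearly to zero at speed $\sigma$, wait one time unit, and repeat. By causality, the resulting $\sigma$-Lipschitz disturbance produces errors above $2LT\sigma$ at arbitrarily late times. This contradicts Definition 2.1. $\square$

*Proof of Proposition 4.3:* The functions $\pi(t)e^{-2\lambda t}$, with $\pi$ a polynomial, are dense in $L_1([0,\infty),e^{\lambda t}dt)$. Indeed, an annihilating functional gives a bounded function whose Laplace transform vanishes to infinite order at $\lambda$, and such a function is zero.

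Approximate $\dot\phi_i/h$ within $\epsilon$ in this space, and put $\chi_i(t)=-\int_t^\infty\pi(\theta)e^{-2\lambda\theta}d\theta$ for $t\ge0$. This is again a polynomial times $e^{-2\lambda t}$. By Fubini's theorem, $\int e^{\lambda t}|\chi_i-\phi_i/h|\,dt\le\epsilon/\lambda$. The total variation of the difference, including its jump at $0$, is at most $2\epsilon$. Dividing by $\int\chi_i=1+O(\epsilon)$ completes the proof. $\square$
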